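# Constrained Expected Improvement under Gaussian Process Constraints: Polylogarithmic Cost for Inequalities, Polynomial Cost for Equalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained expected improvement (CEI) is derived from a model in which the objective and all constraints are Gaussian processes (GPs), yet no convergence rate is known under that model. We prove one for noise-free evaluations. With $m$ inequality constraints and Matérn kernels of any smoothness $\nu$ in dimension $d$, CEI reaches expected simple regret $\epsilon$ after
$$\log^{1+\frac{d}{2\nu}}(1/\epsilon)\cdot\operatorname{polylog}\big(m\log(1/\epsilon)\big)$$
evaluations on average. For the squared exponential kernel, $\operatorname{polylog}(m/\epsilon)$ evaluations suffice. Only exactly feasible samples count toward the regret, and no constraint qualification or feasible starting point is assumed. For Matérn kernels we prove lower bounds for all algorithms. The exponent $1+\frac d{2\nu}$ is optimal for $\nu<2$ and within one of optimal otherwise, and a power of $\log m$ is unavoidable. Equality constraints behave differently. When two or more are imposed with tolerance $\lambda$ and $\nu>1$, CEI needs a power of $1/\lambda$ evaluations to make the progress that a Newton-type method makes in $O(\log(1/\lambda))$.

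## 1 Introduction

Bayesian optimization (BO) chooses evaluations of an expensive function with the help of a Gaussian process (GP) model. In constrained BO the constraints are expensive and unknown as well:
$$\underset{x\in\mathcal X}{\text{minimize}}\ f(x)\qquad\text{subject to}\qquad c_i(x)\le0,\quad i=1,\dots,m.\tag{1}$$
Here $\mathcal X=[0,1]^d$, and one evaluation returns $f(x),c_1(x),\dots,c_m(x)$ without noise.

The standard method for (1) is constrained expected improvement (CEI) [Schonlau et al., 1998; Gardner et al., 2014; Gelbart et al., 2014]. It multiplies expected improvement (EI) [Jones et al., 1998] by the probability of feasibility. This is the one-step Bayes-optimal rule when $f,c_1,\dots,c_m$ are independent GPs.

The unconstrained theory is well developed. For objectives in a reproducing kernel Hilbert space (RKHS), Bull [2011] gave polynomial rates for EI, and Vazquez and Petit [2026] obtained the minimax rate $t^{-\nu/d}$. For GP sample paths, specially designed algorithms converge faster than any polynomial, under smoothness assumptions [de Freitas et al., 2012; Tran-The et al., 2021] or for Brownian motion [Grill et al., 2018]. With constraints, guarantees for confidence-bound methods typically allow small violations [Xu et al., 2023] or require the optimum to be strictly feasible [Zhang et al., 2023].

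The closest work, and our starting point, is Wang et al. [2025]. They state CEI rates of $\tilde O(t^{-1/2})$ for the squared exponential (SE) kernel and $\tilde O(t^{-\nu/(2\nu+d)})$ for Matérn kernels. Their objective may be a GP, but each constraint must have a finite RKHS norm $B_{c_i}$. Almost surely a GP sample has no such norm, so the model that defines CEI is not covered. With $m$ constraints, their bounds also carry the factor $\prod_i\Phi(-B_{c_i})^{-1}\ge2^m$.

Random constraints raise difficulties that have no unconstrained counterpart. The feasible set may be empty or disconnected, and it may have a fractal boundary. The feasible points that improve on the incumbent may form a thin sliver. The acquisition function is a product of $m+1$ factors, which could be exponentially small everywhere.

Our contributions are the following.

- **Inequality constraints.** The cost of CEI is polylogarithmic in both $1/\epsilon$ and $m$, for Matérn and SE kernels (Theorem 3.2). For Matérn kernels the simple regret is almost surely at most $\exp(-t^{2\nu/(2\nu+d)-o(1)})$.
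- **Lower bounds.** For Matérn kernels, no algorithm can improve the exponent of $\log(1/\epsilon)$ when $\nu<2$, or improve it by more than one in general. No algorithm can avoid a power of $\log m$ (Theorem 3.6).
- **Equality constraints.** With equality constraints imposed up to a tolerance, CEI is exponentially slower than necessary, even though its model is correct (Theorem 3.7).

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gaussian process models for the objective and the constraints

We use two kernels, both with unit variance and length scale $l$. The SE kernel is $\exp(-|x-x'|^2/2l^2)$. The Matérn kernel of smoothness $\nu>0$ has spectral density proportional to $(2\nu/l^2+|\omega|^2)^{-\nu-d/2}$.

Write $g_0=f$, $g_i=c_i$ and $c=\max_{1\le i\le m}c_i$. Let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on the first $t$ evaluations. If the $g_i$ are independent GPs, they remain so under $\mathbb P_t$ for every adaptive sampling rule, and also at finite stopping times. Their posterior means and standard deviations are $\mu_t^i$ and $\sigma_t^i$. We put $\sigma_t=\max_i\sigma_t^i\le1$.

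### 2.2 Constrained expected improvement

As in Letham et al. [2019], a constant $\bar f\in\mathbb R$ is the cost of having no feasible design. The incumbent is
$$f_t^+=\min\big(\{\bar f\}\cup\{f(x_j):j\le t,\ c(x_j)\le0\}\big).$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The acquisition function is
$$EI_t^C(x)=\mathbb E_t\big[(f_t^+-f(x))_+\mathbf 1\{c(x)\le0\}\big]=EI_t^f(x)\prod_{i=1}^m\Phi\Big(-\frac{\mu_t^i(x)}{\sigma_t^i(x)}\Big),$$
where $EI_t^f(x)=\mathbb E_t(f_t^+-f(x))_+$. It vanishes at sampled points. Put $\eta_t=\sup_xEI_t^C(x)$.

**Algorithm 1 (CEI).**

1. Evaluate any fixed design of $T_0\ge0$ points.
2. For $t=T_0,T_0+1,\dots$, measurably choose $x_{t+1}$ with $EI_t^C(x_{t+1})\ge\eta_t/2$. Evaluate it and update the posteriors.

The usual stopping rule waits until the acquisition value is small [Jones et al., 1998]. Accordingly, define
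$$T_L=\inf\{t\ge T_0:\eta_t\le e^{-L}\}.$$

## 3 Convergence rates of CEI

Define the optimal value at constraint level $a$, and the simple regret, by
$$v(a)=\min\big(\{\bar f\}\cup\{f(x):c(x)\le a\}\big),\qquad r_t=f_t^+-v(0).$$

### 3.1 Simple regret upper bound under Bayesian objective and constraints

**Assumption 3.1.** We have $f=Z_0$ and $c_i=Z_i-a_i$, where the $a_i$ are arbitrary real thresholds and $Z_0,\dots,Z_m$ are independent centered GPs. Either all kernels are Matérn, with a common $\nu>0$ and length scales in a fixed compact subset of $(0,\infty)$, or all equal one SE kernel. The algorithm uses these priors.

Unless stated otherwise, $C$ denotes a constant that may change from line to line. It depends only on $d$, $\nu$, the range of length scales and $\bar f$. It does not depend on $m$, the thresholds or the initial design.

**Technical challenges.** A confidence bound at the random optimizer must hold on a grid of $\mathrm{poly}(1/\epsilon)$ points. Used directly, it loses a factor $\mathrm{poly}(1/\epsilon)$ between $r_t$ and $\eta_t$. Bounding each feasibility probability separately loses a further factor exponential in $m$. Both losses must be reduced to polylogarithmic size. Infeasible evaluations must also be counted, although they leave the incumbent unchanged.

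**Theorem 3.2.** *Under Assumption 3.1, let $L\ge2$ and $0<\delta\le1/2$. With probability at least $1-\delta$,*
$$T_L-T_0\le\begin{cases}C\,L^{1+\frac d{2\nu}}\log^C(mL/\delta)&\text{for Matérn kernels},\\[2pt] C\,\big(L+\log(m/\delta)\big)^C&\text{for the SE kernel}.\end{cases}\tag{2}$$
*In both cases,*
$$\mathbb E\,r_{T_L}\le C\sqrt m\,e^{-L/C}.\tag{3}$$

**Sketch of proof for Theorem 3.2.** At each accuracy, the nearly optimal and nearly feasible points occupy few cubes of the matching size (Lemma B.1). Only polylogarithmically many constraints matter there. On smaller cubes the posterior is close to a random polynomial. A count of sign patterns then gives a short list of points, one of which is likely to be a feasible improvement. Hence $\eta_t$ is at least the posterior median of $r_t$ divided by a polylogarithm (Lemma B.3).

Steps that aim at an improvement no larger than a multiple of this median are paid for by the decrease of the incumbent. Every other step has a constant probability of landing in the nearly optimal set. An entropy bound limits how often that can happen (Lemma B.2).

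**Corollary 3.3.** *Under Assumption 3.1:*

*(a) For Matérn kernels and $\epsilon\le1/10$, the choice $L=C\log(m/\epsilon)$ gives $\mathbb E r_{T_L}\le\epsilon$ and*
$$\mathbb E T_L\le T_0+C\log^{1+\frac d{2\nu}}(1/\epsilon)\,\log^C\big(m\log(1/\epsilon)\big).$$

*(b) For both kernels and all $t$, $\ \mathbb E r_{T_0+t}\le C\sqrt m\exp(-t^{1/C}/C)$.*

*(c) For Matérn kernels and fixed $m$, almost surely $r_t\le\exp\big(-t^{\frac{2\nu}{2\nu+d}-o(1)}\big)$.*

**Remark 3.4 (Initial feasibility and tolerances).** Suppose the initial design contains a feasible point of value at most $\bar f$. Then Algorithm 1 and $r_t$ agree with their usual definitions, which have no $\bar f$. Letting $\bar f$ run through the integers, (c) holds for the usual CEI on the event that some initial point is feasible. A tolerance $c_i\le\lambda$ only changes $a_i$, so all bounds are uniform in $\lambda$.

**Remark 3.5 (Infeasible samples).** The argument of Wang et al. [2025] uses the inequality $f(x_{t+1})\ge f_{t+1}^+$. This is guaranteed only when $x_{t+1}$ is feasible. Our proofs use neither that inequality nor their bounds.

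### 3.2 Lower bounds for all algorithms

A *strategy* is any adaptive, possibly randomized, sampling rule together with a stopping time $T$. Its regret is $r_T$.

**Theorem 3.6.** *Let Assumption 3.1 hold with Matérn kernels.*

*(a) Fix $m$ and the thresholds. As $\epsilon\to0$, every strategy with $\mathbb Er_T\le\epsilon$ has $\mathbb ET=\Omega(\log^{\frac d{2\nu}}(1/\epsilon))$. If $\nu<2$, it has $\mathbb ET=\Omega(\log^{1+\frac d{2\nu}}(1/\epsilon))$.*

*(b) There are a constant $C$ and thresholds such that, as $m\to\infty$, every strategy with $\mathbb Er_T\le(\log m)^{-C}$ has $\mathbb ET\ge(\log m)^{\frac d{2\nu}-o(1)}$.*

For a fixed number of inequality constraints, unlimited lookahead therefore saves at most a factor $\log^{1+o(1)}(1/\epsilon)$ over CEI. When $\nu<2$, it saves at most a power of $\log\log(1/\epsilon)$.

### 3.3 Equality constraints with a tolerance

An equality constraint is commonly imposed as $|c_i(x)|\le\lambda$ [Picheny et al., 2016]. In this subsection, "feasible" means that these conditions hold for all $i$. The one-step Bayes-optimal rule is again CEI, with
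$$EI_t^C(x)=EI_t^f(x)\prod_{i=1}^m\mathbb P_t\big(|c_i(x)|\le\lambda\big).$$
We give the algorithm a perfectly feasible start. The initial design is one interior point $x_1$, the prior is conditioned on $c_1(x_1)=\dots=c_m(x_1)=0$, and $f_1^+=f(x_1)$.

**Theorem 3.7.** *Let $f,c_1,\dots,c_m$ be independent centered Matérn GPs with $\nu>1$ and $2\le m<d$, conditioned as above. For each $\delta>0$ there is a constant $C$ such that, for every $\lambda<1/C$, both of the following hold with probability at least $1-\delta$.*

*(a) CEI satisfies $\ f_1^+-f_t^+\le C\,t\,\lambda^{\frac{m-1}{m\nu}}$ for all $t$.*

*(b) A deterministic strategy finds a feasible point of value at most $f_1^+-1/C$ within $C\log(1/\lambda)$ evaluations.*

*In particular, CEI has $r_t\ge1/(2C)$ for all $t\le\lambda^{-\frac{m-1}{m\nu}}/(2C^2)$.*

**Sketch of proof for Theorem 3.7.** A step of length of order $\lambda$ from the incumbent has acquisition value of order $\lambda$. A point at distance $h$ from the data is feasible with probability $O((\lambda/h^\nu)^m)$. So CEI takes only short steps. The faster strategy takes one long step, leaves the feasible set, and then returns to it.

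## 4 Conclusions

Under the model from which it is derived, CEI handles any number of inequality constraints at polylogarithmic cost. For Matérn kernels it is close to the best possible strategy. The same one-step rule is exponentially suboptimal for equality constraints.

The results assume known hyperparameters and noise-free evaluations, and the constants depend on the dimension. We have not determined the best power of $\log m$, the best exponent for the SE kernel, or the remaining logarithm for $\nu\ge2$. Theorem 3.7 does not cover a single equality constraint.

## A Background information and preliminary results

We use Dudley's entropy bound, Gaussian concentration (Borell–TIS) and the Cameron–Martin formula in their standard forms; see, for example, Adler and Taylor [2007] for the first two. We also use two further published facts.

- The Matérn RKHS $H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [Bull, 2011].
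- **Warren's bound** [Matoušek, 2002, Theorem 6.2.1]: $n\ge d$ real polynomials of degree at most $k\ge1$ on $\mathbb R^d$ realize at most $(50kn/d)^d$ sign vectors in $\{-,0,+\}^n$.

Let $\alpha=\min(\nu,1)/4$, with $\alpha=1/4$ for the SE kernel. Write $\|\cdot\|_\alpha$ for the $\alpha$-Hölder norm on $\mathcal X$, including the supremum norm, and $\|\cdot\|_Q$ for the supremum norm on $Q$. For Matérn kernels, $\Pi_Q$ is interpolation by polynomials of degree at most $\lfloor\nu\rfloor$, at a fixed unisolvent set of nodes scaled to the cube $Q$.

**Lemma A.1.** *For all $u\ge1$ and all $i$:*

*(i) $\mathbb P(\|Z_i\|_\alpha>Cu)\le e^{-u^2}$.*

*(ii) For Matérn kernels and a cube $Q$ of side $h$, $\ \mathbb P(\|Z_i-\Pi_QZ_i\|_Q>Cuh^\nu)\le e^{-u^2}$. For the SE kernel and $L\ge1$, the Taylor projection $\Pi_{\mathcal X}$ at $0$ of degree $\lceil CL\rceil$ satisfies $\mathbb P(\|Z_i-\Pi_{\mathcal X}Z_i\|_{\mathcal X}>ue^{-20L})\le e^{-u^2}$. Both bounds also hold for $g_i-\mu_t^i$ under $\mathbb P_t$.*

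*(iii) For Matérn kernels, fix a smooth compactly supported $\psi$. Let $\psi_j=\psi((\cdot-z_j)/h)$ have disjoint supports, with $h\le1$. Then $\|\sum_jb_jh^\nu\psi_j\|_H^2\le C\sum_jb_j^2$. Moreover, $\sigma_t^i(x)\ge\min_{j\le t}|x-x_j|^\nu/C$ for $t\ge1$.*

*(iv) $\sigma_t^i\ge\sigma_t/C$.*

*Proof.* (i) Increments have standard deviation at most $C|x-y|^{2\alpha}$. Apply Kolmogorov's criterion and Gaussian concentration.

(ii) Put $R=I-\Pi_Q$, $e_\omega(x)=e^{\mathrm i\omega\cdot x}$ and $n=\lfloor\nu\rfloor+1$. The operator $R$ annihilates polynomials of degree less than $n$. Using Taylor's formula when $|h\omega|\le1$, we get for $x,y\in Q$
$$|Re_\omega(x)-Re_\omega(y)|\le C(|x-y|/h)^{2\alpha}\min\{|h\omega|^n,|h\omega|^{2\alpha}\}.$$
Square this and integrate against the spectral density, which is at most $C|\omega|^{-2\nu-d}$. Since $2\alpha<\nu<n$, increments of $RZ_i$ have standard deviation at most $Ch^\nu(|x-y|/h)^{2\alpha}$. Also $RZ_i$ vanishes at a node. Dudley's bound and concentration give the claim.

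For the SE kernel, the Taylor remainder of order $n$ of $e_\omega$ has gradient at most $(C|\omega|)^n/n!$. The spectral moment of order $2n$ is at most $(Cn)^n$. So increments of the remainder have standard deviation at most $(C/\sqrt n)^n|x-y|$, and we conclude in the same way. Conditioning only reduces these variances, which gives the posterior statement.

(iii) For integer $n\ge0$, the squared $H^n$ norm is at most $Ch^{2\nu+d-2n}\sum_jb_j^2$. Interpolate between integers. Next,
$$\sigma_t^i(x)=\sup\{\varphi(x):\|\varphi\|_H\le1,\ \varphi(x_1)=\dots=\varphi(x_t)=0\},$$
where the norm is that of the $i$th kernel. A single bump centered at $x$ gives the lower bound.

(iv) This follows from the same formula and the equivalence of the norms. ∎

**Lemma A.2.** *For a standard Gaussian vector $\xi$, a Borel set $E$, a vector $z$ and $A>0$,*
$$\mathbb P(\xi\in E)\le e^{|z|\sqrt{2A}+|z|^2/2}\,\mathbb P(\xi\in E+z)+e^{-A}.$$

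*Proof.* We have $\mathbb P(\xi\in E+z)=\mathbb E[\mathbf 1_E(\xi)e^{-z\cdot\xi-|z|^2/2}]$ and $\mathbb P(z\cdot\xi>|z|\sqrt{2A})\le e^{-A}$. ∎

The next lemma is a multiplicative relative of the anti-concentration inequality of Nazarov [2003].

**Lemma A.3.** *Let $F(z)=\prod_{i=0}^m\Phi(z_i)$ and $A\ge\max\{1,\log(m+1)\}$. If $F(z)\ge e^{-A}$ and $0\le u\le A^{-3/2}/C$, then $F(z-u\mathbf 1)\ge F(z)/2$.*

*Proof.* Put $\ell=-\log\Phi$. We claim that $|\ell'|\le C\sqrt A\,\ell+e^{-A}$.

- For $y\le0$, use $|\ell'(y)|\le1+|y|$ and $\ell(y)\ge\log2+y^2/2$.
- For $0\le y\le\sqrt{2A}$, use $|\ell'(y)|\le2\phi(y)\le2(1+y)\Phi(-y)\le2(1+y)\ell(y)$.
- For larger $y$, use $2\phi(y)\le e^{-A}$.

Hence $\Psi(u)=1-\log F(z-u\mathbf 1)$ satisfies $\Psi'\le C\sqrt A\,\Psi$ and $\Psi(0)\le A+1$. Gronwall's inequality gives $\Psi(u)-\Psi(0)\le\log2$. ∎

**Lemma A.4.** *Let $Y\sim N(y,\sigma^2)$ and $u\ge y_++\sigma$. Then $\mathbb EY_+\le u$ and $\mathbb EY_+^2\le2u\,\mathbb EY_+$. If $y\le0$, then $\mathbb EY_+\le\sigma\phi(y/\sigma)$.*

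*Proof.* For $a\ge0$, the Gaussian mean excess satisfies $\mathbb E(Y-a)_+\le u\,\mathbb P(Y>a)$. Take $a=0$ for the first claim, and integrate over $a$ for the second. The third follows from $\mathbb EY_+=y\Phi(y/\sigma)+\sigma\phi(y/\sigma)$. ∎

The last lemma takes the place of a constraint qualification.

**Lemma A.5.** *For all $\tau>0$, $\ \mathbb E[v(-\tau)-v(\tau)]\le C\sqrt m\,\tau$.*

*Proof.* We have $|v|\le|\bar f|+\|f\|_{\mathcal X}$, which is bounded in $L^2$. So we may assume $\sqrt m\tau\le1$. Let $k_i$ be the kernel of $Z_i$. A multiple $\varphi_i$ of $k_i(\cdot,0)$ satisfies $\varphi_i\ge1$ on $\mathcal X$ and has RKHS norm at most $C$.

If $c_i+2\tau\varphi_i\le\tau$ at a point, then $c_i\le-\tau$ there. Thus $\mathbb Ev(-\tau)\le\mathbb E[v(\tau)\varrho]$, where $\varrho$ is the Cameron–Martin density of the shift $(2\tau\varphi_i)_{i\ge1}$. Since $\mathbb E(\varrho-1)^2\le e^{Cm\tau^2}-1$, Cauchy–Schwarz finishes the proof. ∎

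## B Proofs for the simple regret upper bound

Fix parameters
$$L\ge\Lambda\ge\max\{\Lambda_0,\log(mL)\}.\tag{4}$$
The constant $\Lambda_0$ is chosen large after all exponents have been fixed. In particular $\Lambda^C\le e^\Lambda$. For Matérn kernels put $p=d/(2\nu)$. For the SE kernel put $p=0$ and require $\Lambda=L$. Set
$$\tau_*=e^{-6L},\qquad\Gamma=e^{3\Lambda},\qquad w=\Lambda^{-1/2},\qquad\gamma=\Lambda^{-2}.$$
The nearly optimal set, which increases with $\tau$, is
$$S(\tau)=\{x\in\mathcal X:\ f(x)\le v(-\tau)+\tau,\ \ c(x)\le\tau\}.$$

A *scale* is a power of two $s\in[\tau_*,1]$. There are $O(L)$ scales. All dyadic cubes are closed. For Matérn kernels, let $\mathcal Q_s$ be the dyadic cubes of the largest side $h$ with $C_0\sqrt L\,h^\nu\le\Lambda^{-3}s$. For the SE kernel, let $\mathcal Q_s=\{\mathcal X\}$. In both cases the range of $\Pi_Q$ has degree and dimension at most $\Lambda^C$. Call the dimension $D$.

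### B.1 A good event

**Lemma B.1.** *There is an event $\mathcal G$, determined by $(g_i)$, with $\mathbb P(\mathcal G^c)\le Ce^{-\Lambda}$, on which the following hold.*

*(G1) $\|Z_i\|_\alpha\le C\sqrt\Lambda$ for all $i$.*

*(G2) $v(-\tau)-v(\tau)\le\Gamma\tau$ for all $\tau\ge\tau_*$.*

*(G3) At most $k=\Lambda^C$ indices $i\ge1$ admit a point $x$ with $c(x)\le w$ and $c_i(x)\ge-w$.*

*(G4) $\|g_i-\Pi_Qg_i\|_Q\le\Lambda^{-3}s$ for all $i$, all scales $s$ and all $Q\in\mathcal Q_s$.*

*(G5) (Matérn only.) For all $\tau\ge\tau_*$ and all dyadic $h\le1$, the set $S(\tau)$ meets at most $\Lambda^C(1+\tau h^{-\nu})^{d/\nu}$ dyadic cubes of side $h$.*

Grill et al. [2018] count nearly optimal points of Brownian motion. Our proof of (G5) is instead an isolation argument, in the spirit of Beier and Vöcking [2006].

*Proof.* Properties (G1) and (G4) follow from Lemma A.1 by union bounds over $m+1$ and $e^{CL}$ terms, when $C_0$ is large.

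For (G2), apply Lemma A.5 and Markov's inequality, with bound $\Gamma\tau/2$, at the $O(L)$ values $\tau=2^j\tau_*\le2$. The total failure probability is at most $CL\sqrt m/\Gamma\le Ce^{-\Lambda}$. Monotonicity covers the other $\tau\le1$, and (G1) covers $\tau\ge1$.

*Proof of (G3).* Fix a point $z$. Let $q_i=\mathbb P(c_i(z)>2w)$ and $q_i'=\mathbb P(c_i(z)\ge-2w)$. Lemma A.2 with $A=\Lambda$ gives $q_i'\le C_1q_i+e^{-\Lambda}$ for a constant $C_1\ge1$. Let $n(z)=\#\{i:c_i(z)\ge-2w\}$ and $\varrho=1+1/C_1$. By independence,
$$\mathbb E\big[\varrho^{n(z)}\mathbf 1\{c(z)\le2w\}\big]=\prod_{i=1}^m\big(1+(\varrho-1)q_i'-\varrho q_i\big)\le(1+e^{-\Lambda})^m\le e.$$
So $\mathbb P(c(z)\le2w,\ n(z)>C\Lambda)\le e^{-2\Lambda}$. Under (G1), there is a fixed grid of $\Lambda^C$ points such that every $c_i(x)$ is within $w$ of its value at the nearest grid point. A union bound over this grid gives (G3).

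*Proof of (G5).* Put
$$\kappa=\frac{\Lambda^{-3}}{2\sqrt{k+1}},\qquad\tau_j=\kappa2^{-j\nu},\qquad K=11\cdot2^d\Lambda.$$
Let $N_j$ count the dyadic cubes of side $2^{-j}$ that meet $S(\tau_j)$. Choose $J=O(L)$ with $\tau_J<\tau_*$.

It suffices to show that $N_j\le K$ for all $j\le J$. Indeed, for $\tau\le\kappa$, take the largest $j$ with $\tau_j\ge\tau$, and subdivide or merge its cubes. For $\tau>\kappa$, count all cubes.

Clearly $N_0\le K$. Fix $1\le j\le J$. Let $\mathcal B_j$ be the event that (G3) holds, $N_0,\dots,N_{j-1}\le K$, and $N_j>K$. We show that $\mathbb P(\mathcal B_j)\le Ce^{-2\Lambda}$. Summing over $j$ then proves the lemma. Write $h=2^{-j}$ and $\tau=\tau_j$.

*Step 1: independent perturbations.* Split the cubes of side $h$ into $2^d$ classes by the parities of their coordinates, and fix one class. For $Q$ in this class, take translates $0\le\psi_Q\le1$ of a rescaled smooth bump, equal to $1$ on $Q$ and with disjoint supports. Put $\chi=\Lambda^{-2}h^\nu$.

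By Lemma A.1(iii), the map $(b_Q)\mapsto\chi\sum b_Q\psi_Q$ is a contraction from $\ell^2$ into each RKHS. Hence $k_i-\chi^2\sum_Q\psi_Q\otimes\psi_Q$ is a covariance function, and we may write
$$g_i=g_i'+\chi\sum_Q\xi_{iQ}\psi_Q,$$
where the $\xi_{iQ}$ are independent standard normals, independent of the continuous processes $g'$. Let $\Xi$ be the event that $\|g_i-g_i'\|_{\mathcal X}\le\rho:=C\chi\sqrt{\Lambda+j}$ for all $i$. Then $\mathbb P(\Xi^c)\le e^{-2\Lambda}$ and $\tau\le\rho\le w/8$.

*Step 2: candidates determined by $g'$.* Define $f',c',v'$ from $g'$, and put
$$U=\{f'\le v'(-2\rho)+3\rho,\ c'\le2\rho\},\qquad I=\{i\ge1:\sup_Uc_i'\ge-w/2\}.$$
On $\Xi$ we have $v(-\tau)\le v'(-2\rho)+\rho$ and $v'(-2\rho)\le v(-3\rho)+\rho$. Therefore
$$S(\tau)\subset U\subset S(5\rho).$$
Also, on $\Xi$, every constraint with $i\notin I$ satisfies $c_i\le-\tau$ on $U$.

On $\mathcal B_j\cap\Xi$, property (G3) gives $|I|\le k$. Let $n\ge1$ be the least integer with $2^{n\nu}\ge5\rho/\tau$, and note that $5\rho/\tau\le e^{2\Lambda}$. Then $U$ meets at most $K2^{nd}\le e^{C_2\Lambda}$ cubes of side $h$. This follows from $N_{j-n}\le K$ if $n\le j$, and is trivial otherwise.

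*Step 3: few candidates are nearly optimal.* Condition on any $g'$ for which $|I|\le k$ and $U$ meets at most $e^{C_2\Lambda}$ cubes. For cubes of our class that meet $U$, put
$$V_Q(a)=\inf\{f(x):x\in Q\cap U,\ c_i(x)\le a\text{ for all }i\in I\}.$$
These functions are conditionally independent for different $Q$. Let $V=\min\{\bar f,\min_QV_Q(-\tau)\}$. On $\Xi$ we have $v(-\tau)\le V$.

Choose $\theta$ with $\mathbb P(V>\theta\mid g')\le e^{-2\Lambda}\le\mathbb P(V\ge\theta\mid g')$. Put $q_Q=\mathbb P(V_Q(-\tau)<\theta\mid g')$. Independence gives $\prod_Q(1-q_Q)\ge e^{-2\Lambda}$, so $\sum_Qq_Q\le2\Lambda$.

Let $E_Q=\{V_Q(\tau)\le\theta+\tau\}$. Lowering $\xi_{iQ}$ by $2\tau/\chi$ for all $i\in I\cup\{0\}$ maps $E_Q$ into $\{V_Q(-\tau)<\theta\}$. This shift has norm at most $1/\Lambda$. Lemma A.2 with $A=C_2\Lambda$ gives
$$\mathbb P(E_Q\mid g')\le2q_Q+e^{-C_2\Lambda}.$$
These probabilities sum to at most $5\Lambda$. By Chernoff's bound, more than $11\Lambda$ of the $E_Q$ occur with conditional probability at most $e^{5(e-1)\Lambda-11\Lambda}\le e^{-2\Lambda}$.

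On $\Xi\cap\{V\le\theta\}$, the event $E_Q$ occurs for every cube of the class that meets $S(\tau)$. Summing over the $2^d$ classes gives $\mathbb P(\mathcal B_j)\le3\cdot2^de^{-2\Lambda}$. ∎

### B.2 Few uncertain samples are nearly optimal

The next lemma is a multiscale form of the information-gain argument [Srinivas et al., 2010]. Related counts for RKHS objectives appear in Vazquez and Petit [2026] and Liu [2027].

**Lemma B.2.** *On $\mathcal G$, at most $L^{1+p}\Lambda^C$ times $t$ satisfy*
$$\sigma_t(x_{t+1})\ge\tau_*\quad\text{and}\quad x_{t+1}\in S\big(6\sqrt L\,\sigma_t(x_{t+1})\big).\tag{5}$$

*Proof.* Fix an outcome in $\mathcal G$ and take $n$ such times. Let $y_1,\dots,y_n$ be the sampled points, in order. Let $s_1,\dots,s_n$ be the corresponding values of $\sigma_t^0(x_{t+1})$.

Let $Z$ be a fresh copy of $Z_0$, and put $Y=(Z(y_j))_{j\le n}$. Given its predecessors, $Y_j$ has standard deviation at least $s_j$. So the differential entropy of $Y$ is at least $\sum_j\log(\sqrt{2\pi e}\,s_j)$.

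Suppose a discrete variable $W$, of entropy $\mathsf H(W)$, predicts each $Y_j$ with root-mean-square error at most $s_j/e$. Then that differential entropy is at most $\mathsf H(W)+\sum_j\log(\sqrt{2\pi e}\,s_j/e)$. Hence
$$n\le\mathsf H(W).$$
To construct $W$, recall that an integer variable with second moment at most $B^2$, where $B\ge1$, has entropy at most $C+\log B$.

For the SE kernel, let $W$ consist of the $D$ coefficients of $\Pi_{\mathcal X}Z$, rounded to multiples of $e^{-20L}$. These coefficients have bounded variances, so $\mathsf H(W)\le CDL$. The prediction error is at most $CDe^{-20L}\le\tau_*/e$.

For Matérn kernels and a cube $Q$ of side $h$, let $W_Q$ record the values of $h^{-\nu}Z$ at the nodes of $Q$, rounded to integers. By Lemma A.1(ii), $W_Q$ predicts $Z$ at every point of $Q$ with error at most $C_3h^\nu$. Consequently $W_Q$ has entropy at most $C$ given the variable of its parent cube. The root variable also has entropy at most $C$.

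For each $j$, choose a largest dyadic cube that contains $y_j$ and has $C_3h^\nu\le s_j/e$. Let $\mathcal T$ consist of these cubes and their ancestors, and put $W=(W_Q)_{Q\in\mathcal T}$. The chain rule gives $\mathsf H(W)\le C|\mathcal T|$.

The tree $\mathcal T$ has depth $O(L)$. By (5) and Lemma A.1(iv), each of its cubes of side $h$ meets $S(C\sqrt L\,h^\nu)$, and $C\sqrt Lh^\nu\ge\tau_*$. By (G5), each level has at most $L^p\Lambda^C$ cubes. ∎

### B.3 A lower bound on the acquisition function

**Lemma B.3.** *Suppose $\mathbb P_t(\mathcal G)\ge0.99$, and let $b\ge e^{-2L}$ be a median of $r_t$ under $\mathbb P_t$. Then $\eta_t\ge b/M$, where $M=L^p\Lambda^C$.*

*Proof.* The data are fixed, and all probabilities refer to $\mathbb P_t$. Write $\mu_i=\mu_t^i$ and $e_i=g_i-\mu_i$.

*Step 1: a target.* By (G1), $b\le C\sqrt\Lambda$. Put $\tau=b/(4\Gamma)\in[\tau_*,1]$. Choose $\theta$ with
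$$\mathbb P_t(v(-\tau)\le\theta)\ge0.4,\qquad\mathbb P_t(v(-\tau)\ge\theta)\ge0.6.$$
The event $\mathcal G\cap\{r_t\ge b\}$ has probability at least $0.49$. On it, (G2) gives $v(-\tau)\le f_t^+-3b/4$. It intersects $\{v(-\tau)\ge\theta\}$, so
$$\theta\le f_t^+-3b/4<\bar f.\tag{6}$$
Put $\theta_0=\theta$ and $\theta_i=-\tau$ for $i\ge1$. Call $y$ a *witness* if $g_i(y)\le\theta_i$ for all $i$. A witness exists with probability at least $0.4$.

*Step 2: locating the witnesses.* Let $s(x)$ be the smallest scale that is at least $\max\{\sigma_t(x),\tau\}$. For $Q\in\mathcal Q_s$, write
$$\Pi_Qe_i=\sum_{l\le D}\zeta_{iQl}\,q_{iQl},$$
where the $q_{iQl}$ are deterministic polynomials and the $\zeta_{iQl}$ are standard normals, independent in $l$. If $x\in Q$ and $s(x)=s$, then Lemma A.1(ii) gives $\sum_lq_{iQl}(x)^2\le4s^2$.

Let $\mathcal E_1$ be the event that $\mathcal G$ holds, that (G4) also holds with $e_i$ in place of $g_i$, and that all $|\zeta_{iQl}|\le C\sqrt L$. A union bound gives $\mathbb P_t(\mathcal E_1)\ge0.97$. Since $\mathcal E_1$ is nonempty, $\|\mu_i-\Pi_Q\mu_i\|_Q\le2\Lambda^{-3}s$. On $\mathcal E_1$,
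$$|e_i(x)|\le\Big(1+2\sqrt D\max_l|\zeta_{iQl}|\Big)s\qquad(x\in Q\in\mathcal Q_s,\ s(x)=s).\tag{7}$$

For $\beta\ge1$, define the deterministic set
$$A_s(\beta)=\{x:s(x)=s,\ \mu_i(x)\le\theta_i+\beta s\text{ for all }i\}.$$
We use the following observation twice.

> Let $A\subset A_s(\beta)$. Suppose one outcome in $\mathcal G\cap\{v(-\tau)\ge\theta\}$ has $|e_i|\le\beta s$ on $A$ for all $i$. Then $A\subset S(2\beta s)$ for that outcome. By (G5), $A$ meets at most $\Lambda^C(\beta^2L)^p$ cubes of $\mathcal Q_s$. For the SE kernel this bound is trivial.

First take $\beta_1=C\sqrt{DL}$. By (7), on $\mathcal E_1$ every witness lies in some $A_s(\beta_1)$. By the observation, the total number of pairs $(s,Q)$ with $Q\in\mathcal Q_s$ meeting $A_s(\beta_1)$ is at most $e^{C\Lambda}$.

Let $\mathcal E_2\subset\mathcal E_1$ require in addition that $|\zeta_{iQl}|\le C\sqrt\Lambda$ on these cubes. Then $\mathbb P_t(\mathcal E_2)\ge0.96$. Put $\beta=C\sqrt{D\Lambda}\le\Lambda^C$ and $A_s=A_s(\beta_1)\cap A_s(\beta)$. On $\mathcal E_2$, inequality (7) gives $|e_i|\le\beta s$ on $A_s(\beta_1)$. So every witness lies in some $A_s$. By the observation, $A_s$ meets at most $L^p\Lambda^C$ cubes of $\mathcal Q_s$.

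*Step 3: a short list.* We construct deterministic sets $Y_s\subset A_s$ with $|Y_s|\le M_0=L^p\Lambda^C$ and the following property. On $\mathcal E_2$, if $A_s$ contains a witness, then some $x\in Y_s$ satisfies
$$g_i(x)\le\theta_i+\gamma s\quad\text{for all }i.\tag{8}$$

If $3\beta s>w$, then $s\ge\Lambda^{-C}$. By (G1), a net of $A_s$ with mesh $\Lambda^{-C}$ suffices.

Suppose $3\beta s\le w$. Let $I_s$ consist of $0$ and of those $i\ge1$ for which $\mu_i\ge\theta_i-\beta s$ at some point of $A_s$. At such a point, every outcome in $\mathcal E_2$ has $c\le w$ and $c_i\ge-w$. So (G3) gives $|I_s|\le k+1$. On $\mathcal E_2$, all other indices satisfy $g_i\le\theta_i$ throughout $A_s$.

Put $\Delta=s/(D\Lambda^4)$. For each $Q\in\mathcal Q_s$, classify the points of $A_s\cap Q$ by the integers
$$\Big\lfloor\frac{q_{iQl}(x)}\Delta\Big\rfloor,\qquad\Big\lfloor\frac{\max\{\Pi_Q\mu_i(x)-\theta_i,\,-2\beta s\}}\Delta\Big\rfloor\qquad(i\in I_s,\ l\le D).$$
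The numerators lie in $[-2\beta s,2\beta s]$. So the class of a point is determined by the signs of $\Lambda^C$ polynomials of degree at most $\Lambda^C$ in $d$ variables. By Warren's bound there are at most $\Lambda^C$ classes. Let $Y_s$ contain one point from each class in each cube.

Let $y$ be a witness, let $x$ represent its class, and let $i\in I_s$. If $\Pi_Q\mu_i(x)-\theta_i\le-2\beta s+\Delta$, then $\mu_i(x)\le\theta_i-\beta s$, and so $g_i(x)\le\theta_i$. Otherwise $\Pi_Q\mu_i(x)\le\Pi_Q\mu_i(y)+\Delta$, and (G4) gives
$$g_i(x)\le g_i(y)+2\Lambda^{-3}s+\Delta+CD\sqrt\Lambda\,\Delta\le\theta_i+\gamma s.$$
This proves (8).

*Step 4: one point of the list is good.* Let $\pi(x)$ be the probability of (8). We have shown that
$$\sum_s\sum_{x\in Y_s}\pi(x)\ge0.36.$$
Only scales $s\ge\tau$ occur. Give such a scale the weight $\omega_s=1$ if $s\le e^\Lambda b$, and $\omega_s=e^{-\Lambda}$ otherwise. Then $\sum_s\omega_s\le C\Lambda$ and $\omega_s\max\{b,s\}\ge b$. Hence, for some $s$ and some $x\in Y_s$,
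$$\pi(x)\ge\frac{\omega_s}{C\Lambda M_0}\ge e^{-C\Lambda}.$$

If $\sigma_t(x)\le\tau$, then $s\le2\tau\le b$. By (6), the event (8) makes $x$ feasible with improvement at least $b/2$.

If $\sigma_t(x)>\tau$, then $s\le C\sigma_t^i(x)$ for all $i$. Lemma A.3, with $A=C\Lambda$ and $u=C\gamma$, gives
$$\mathbb P_t\big(g_i(x)\le\theta_i-\gamma s\text{ for all }i\big)\ge\pi(x)/2.$$
On this event, $x$ is feasible with improvement at least $3b/4+\gamma s$.

In both cases $EI_t^C(x)\ge\pi(x)\gamma\max\{b,s\}/4\ge b/(L^p\Lambda^C)$. ∎

### B.4 Proof of Theorem 3.2

Let $\bar T$ be the first $t\ge T_0$ at which $\eta_t\le e^{-L}$ or $\mathbb P_t(\mathcal G)<0.99$. Doob's maximal inequality gives
$$\mathbb P(\bar T<T_L)\le100\,\mathbb P(\mathcal G^c)\le Ce^{-\Lambda}.$$
Fix a time $t_0\ge T_0$. We bound the conditional expectation of the number of steps $t\in[t_0,\bar T)$.

For such a step write
$$x=x_{t+1},\qquad\sigma=\sigma_t(x),\qquad y=(f_t^+-\mu_t^0(x))_+,\qquad u_t=y+\sigma.$$
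Since $\mathbb P_t(\mathcal G)\ge0.99$, property (G1) gives $|\mu_t^0(x)|\le C\sqrt\Lambda$. With Lemma A.4, this yields
$$e^{-L}/2\le EI_t^C(x)\le EI_t^f(x)\le u_t\le C\sqrt\Lambda.\tag{9}$$
Let $b_t$ be the smallest posterior median of $r_t$. Call the step *short* if $u_t\le4b_t$, and *long* otherwise.

*Long steps.* By (9), the probability of feasibility at $x$ is at least $e^{-2L}$. Hence $\mu_t^i(x)\le2\sqrt L\sigma$ for $i\ge1$. By (9) and Lemma A.4, also $\mu_t^0(x)\le f_t^+-y+2\sqrt L\sigma$.

With posterior probability at least $0.48$, the following three statements all hold: $\mathcal G$ occurs, $r_t\le b_t<u_t/4$, and $|g_i(x)-\mu_t^i(x)|\le3\sqrt L\sigma$ for all $i$. On that event,
$$f(x)-v(0)\le6\sqrt L\,\sigma-\tfrac34y,\qquad c(x)\le5\sqrt L\,\sigma.\tag{10}$$
In particular $x\in S(6\sqrt L\sigma)$.

If $\sigma<\tau_*$, then (G2) would give $f(x)\ge v(0)-5\Gamma\sqrt L\tau_*$. Together with (10), this would force $u_t\le C\sqrt Le^{-3L}$, contrary to (9). So $\sigma\ge\tau_*$.

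Thus, for each long step, $\mathcal G$ and (5) both hold with conditional probability at least $0.48$. By Lemma B.2, the expected number of long steps is at most $L^{1+p}\Lambda^C$.

*Short steps.* Here $e^{-L}/8\le b_t\le C\sqrt\Lambda$. Group these steps into $O(L)$ classes by the condition $b/2<b_t\le b$, with $b$ a power of two. Fix a class, and let $\Delta_t=f_t^+-f_{t+1}^+$.

Lemma B.3 gives $\mathbb E_t\Delta_t=EI_t^C(x)\ge b/(4M)$. Lemma A.4 and the posterior independence of $f$ and the constraints give $\mathbb E_t\Delta_t^2\le8b\,\mathbb E_t\Delta_t$. Since $\min\{\Delta_t,4b\}\ge\Delta_t-\Delta_t^2/(16b)$,
$$\mathbb E_t\min\{\Delta_t,4b\}\ge\frac b{8M}.\tag{11}$$

Open a block at a step $t$ of this class whenever no block is open. Close it as soon as the incumbent falls below $f_t^+-b$. Closing requires $r_t>b\ge b_t$, which has conditional probability at most $1/2$. So the expected number of blocks is at most $2$.

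Within a block, the sum of the truncated gains $\min\{\Delta_t,4b\}$ is at most $5b$. By (11), the class contains at most $80M$ steps in expectation.

*Proof of (2).* Adding the two counts gives $\mathbb E_{t_0}(\bar T-t_0)_+\le B$ for every $t_0$, with an integer $B\le L^{1+p}\Lambda^C$. Apply Markov's inequality on consecutive intervals of length $2B$. This gives $\mathbb P(\bar T>T_0+2Bn)\le2^{-n}$. With $n=\lceil2\Lambda\rceil$,
$$\mathbb P\big(T_L-T_0>L^{1+p}\Lambda^C\big)\le Ce^{-\Lambda}.$$

Now take the $L$ and $\delta$ of the theorem, and put $\Lambda'=C\log(mL/\delta)$. Apply the last bound with parameters $(L+\Lambda',\Lambda')$ for Matérn kernels, and $(L+\Lambda',L+\Lambda')$ for the SE kernel. Both pairs satisfy (4). Since $T_L\le T_{L+\Lambda'}$, we obtain (2). In particular, $T_L$ is finite almost surely.

*Proof of (3).* Take a grid of mesh $h=e^{-L/(2d)}$, with at most $Ce^{L/2}$ points. Let $v_h$ be the minimum of $\bar f$ and the values of $f$ at feasible grid points. Then $f_{T_L}^+-v_h$ is at most the sum of the constrained improvements over the grid. Hence
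$$\mathbb E[f_{T_L}^+-v_h]\le Ce^{L/2}\,\mathbb E\eta_{T_L}\le Ce^{-L/2}.$$

Put $\tau=h^{\alpha/2}$. By Lemma A.1(i), outside an event of probability $Cm\tau^2$, every $g_i$ is within $\tau$ of its value at the nearest grid point. In that case $v_h\le v(-\tau)+\tau$. Lemma A.5, with Cauchy–Schwarz on the exceptional event, gives $\mathbb E[v_h-v(0)]\le C\sqrt m\tau$. This proves (3). ∎

**Proof of Corollary 3.3.** For (a), use (3) and integrate the tail bound (2).

For (b), take $L=(t/C)^{1/C}$ and $\delta=e^{-L}$. If $L\ge\max\{2,\log m\}$, then (2) gives $T_L\le T_0+t$ with probability at least $1-\delta$. Now use (3), the monotonicity of $r_t$, and Cauchy–Schwarz. For smaller $L$ the bound is trivial.

For (c), take integer $L$ and $\delta=L^{-2}$. By the Borel–Cantelli lemma, almost surely $T_L\le L^{1+p+o(1)}$ and $r_{T_L}\le e^{-L/C}$ for all large $L$. ∎

## C Proofs for the lower bounds

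Again $p=d/(2\nu)$. We may assume $\mathbb ET<\infty$. No feasible point improves the incumbent by more than $r_T$. Hence, for every strategy,
$$\eta_T\le\mathbb E_Tr_T.\tag{12}$$

### C.1 Proof of Theorem 3.6(a)

Here constants may depend on $m$ and the thresholds. Write $\epsilon=e^{-L}$ and $G=\max\{f-v(0),c,0\}$. Take a grid of mesh $e^{-\kappa L}$, where $\kappa>0$ is a small constant. By (12) and a posterior union bound, with probability $1-o(1)$,
$$\eta_T\le e^{-L/2},\qquad|g_i-\mu_T^i|\le\sqrt{3d\kappa L}\,\sigma_T^i\quad\text{on the grid, for all }i.$$

On this event, suppose a grid point $x$ is at distance at least $e^{-\kappa L}$ from the samples and has $G(x)\le\sqrt{\kappa L}\min_i\sigma_T^i(x)$. Since $f_T^+\ge v(0)$, Lemma A.1(iii) gives, for large $L$,
$$EI_T^C(x)\ge\sigma_T^0(x)\,\Phi\big(-1-C\sqrt{\kappa L}\big)^{m+1}\ge e^{-C\kappa L},$$
with $C$ independent of $\kappa$. This is impossible for small $\kappa$. Fix such a $\kappa$. Every grid point then satisfies
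$$\min_{j\le T}|x-x_j|\le e^{-\kappa L}+C\big(G(x)/\sqrt L\big)^{1/\nu}.\tag{13}$$
With probability at least $1/2$, $G\le C$ on $\mathcal X$. The samples then form a $CL^{-1/(2\nu)}$-net, so $T\ge L^p/C$. This proves the first claim.

Now let $\nu<2$. Extend $f$ to $\mathbb R^d$, put $J=\lfloor\kappa L\rfloor$, and define
$$D_j(z)=2^{j\nu}\sup\big\{|f(y+u)+f(y-u)-2f(y)|:\ |y-z|,|u|\le2^{-j}\big\}.$$
Since $\Pi_Qf$ is affine, Lemma A.1(ii) gives $\mathbb ED_j(z)^2\le C$.

For $\varphi\in H$, let $\varphi_l$, $l\ge0$, be the RKHS norms of its dyadic Fourier pieces. By Cauchy–Schwarz, the Fourier transform of the $l$th piece has $L^1$ norm at most $C2^{-l\nu}\varphi_l$. So $D_j(z)$, evaluated at $\varphi$, is at most
$$C\sum_l2^{(j-l)\nu}\min\{1,4^{l-j}\}\varphi_l.$$
The convolution kernel is summable because $0<\nu<2$. By Young's inequality, the seminorm $(\sum_{j\le J}D_j(z)^2)^{1/2}$ is $C$-Lipschitz along $H$. Gaussian concentration and a union bound now give, with probability $1-o(1)$,
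$$\sum_{j\le J}D_j(z)^2\le CJ\quad\text{for all }z\text{ in a }2^{-J}\text{-net of }\mathcal X.$$

The priors have full support in the continuous functions on $\mathcal X$. So, with a fixed positive probability, $c<0$ everywhere and $f$ has a minimizer $x^*\in[1/4,3/4]^d$ with $f(x^*)<\bar f$. Take the net point $z$ nearest to $x^*$. At least $J/2$ indices $j\in[2,J]$ have $D_j(z)\le C$.

For these $j$ and $|u|\le2^{-j}$, the inequality $f(x^*-u)\ge f(x^*)$ gives $G(x^*+u)\le C2^{-j\nu}$. By (13), the annulus $2^{-j-1}<|x-x^*|\le2^{-j}$ contains at least $L^p/C$ samples. The annuli are disjoint, so $T\ge L^{1+p}/C$ on this event. ∎

### C.2 Proof of Theorem 3.6(b)

Take all thresholds equal to the number $a$ defined by
$$m\Phi(-a)=\Psi:=C_1\log\log m.$$
Then $a\sim\sqrt{2\log m}$. By Lemma A.1(i), with probability $1-o(1)$ every $c_i$ is within $1/a$ of its value at the nearest point of a fixed grid of size $a^C$. At each grid point,
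$$\mathbb P(c\le1/a)=(1-\Phi(-a-1/a))^m\le e^{-\Psi/C}.$$
For a large constant $C_1$, the feasible set is therefore empty with probability $1-o(1)$. In that case $f_T^+=\bar f$.

Put $s=2(\log\Psi)/a$, so that $s^{-d/\nu}=(\log m)^{p-o(1)}$. Suppose that $\mathbb ET=o(s^{-d/\nu})$ along a sequence of values of $m$. Let $x$ be uniform on $\mathcal X$ and independent of everything else. Conditional probabilities below are also conditioned on $x$. By Lemma A.1(iii), $\min_i\sigma_T^i(x)\ge s$ with probability $1-o(1)$.

If $\mu_T^i(x)>0$ and $\sigma_T^i(x)\ge s$, then $\mathbb P_T(c_i(x)>s)\ge\Phi(-1)$. On the other hand,
$$\sum_i\mathbb P(c_i(x)>s)=m\Phi(-a-s)\le\Psi e^{-as}=1/\Psi.$$
So, with probability $1-o(1)$, all the numbers $q_i=\mathbb P_T(c_i(x)>0)$ are at most $1/2$. The probability of feasibility at $x$ is then at least $\exp(-2\sum_iq_i)$. Note that $\mathbb E\sum_iq_i=\Psi$.

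The variable $\mathbb E_T(\bar f-f(x))_+$ has a fixed positive mean and a bounded second moment. By the Paley–Zygmund inequality, it exceeds some constant $\kappa>0$ with probability at least $\kappa$. Markov's inequality for $\sum_iq_i$, together with (12), gives
$$\mathbb Er_T\ge(\kappa/2-o(1))\,\kappa\,e^{-4\Psi/\kappa}.$$
For $C>4C_1/\kappa$ and large $m$, this exceeds $(\log m)^{-C}$. ∎

## D Proof for equality constraints

**Proof of Theorem 3.7.** Since $\nu>1$, the map $g=(f,c_1,\dots,c_m)$ is continuously differentiable. Its Jacobian $A=Dg(x_1)$ has a nondegenerate Gaussian law and is independent of $g(x_1)$. So it has full row rank $m+1\le d$ almost surely, also under the conditioning.

Choose $K\ge1$ and $\rho>0$ so that $B(x_1,2\rho)\subset\mathcal X$ and the following event $\mathcal E$ has probability at least $1-\delta/3$:

- $|g|\le K$ and $\|Dg\|\le K$ on $\mathcal X$;
- the right inverse $A^+$ has norm at most $K$;
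- $\|Dg-A\|\le1/(8K\sqrt d)$ on $B(x_1,2\rho)$.

Constants below may depend on $K$ and $\rho$. By Doob's inequality, with probability at least $1-\delta$ the event $\mathcal E$ holds and $\mathbb P_t(\mathcal E)\ge1/2$ for all $t$ along the run of CEI. We work on this event.

(a) Suppose the first $t$ samples lie in $B(x_1,\rho)$, and let $y$ be the best feasible one. On $\mathcal E$, the point
$$y'=y-A^+(\lambda,c_1(y),\dots,c_m(y))$$
satisfies $|y'-y|\le K\sqrt d\,\lambda$ and $|g(y')-(f(y)-\lambda,0,\dots,0)|\le\lambda/8$. Every point within $\lambda/(4K)$ of $y'$ is therefore feasible, and it improves the incumbent by at least $\lambda/2$.

These points fill a fixed fraction of the ball $B(y,2K\sqrt d\,\lambda)$, which is determined by the data. Average $EI_t^C$ over this ball and use $\mathbb P_t(\mathcal E)\ge1/2$. This gives
$$\eta_t\ge\lambda/C.$$

The bound $\mathbb P_t(\mathcal E)\ge1/2$ also implies $|\mu_t^0|\le K$, so $EI_t^f\le2K+1$. Let $h_t$ be the distance from $x_{t+1}$ to the earlier samples. By the bound on the Gaussian density and Lemma A.1(iii),
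$$\frac\lambda{2C}\le EI_t^C(x_{t+1})\le(2K+1)\prod_{i=1}^m\frac{\lambda}{\sigma_t^i(x_{t+1})}\le C\Big(\frac\lambda{h_t^\nu}\Big)^m.$$
Thus $h_t\le C\lambda^q$, where $q=\frac{m-1}{m\nu}$.

By induction, the first $t$ samples lie within $Ct\lambda^q$ of $x_1$, as long as this radius is at most $\rho$. The Lipschitz bound on $f$ gives (a) for these $t$. For larger $t$, (a) follows from $|f|\le K$ after enlarging $C$.

(b) Use $d$ evaluations to form the forward-difference Jacobian $\hat A$ at $x_1$, with step $\rho$. On $\mathcal E$ we have $\|\hat A-A\|\le1/(8K)$. Hence $\hat A$ has full row rank, $\|\hat A^+\|\le2K$, and $\|Dg-\hat A\|\le1/(4K)$ on $B(x_1,2\rho)$.

Put $\kappa=\rho/(2K)$ and $g^\circ=(f(x_1)-\kappa,0,\dots,0)$. Starting from $z_0=x_1$, iterate
$$z_{j+1}=z_j-\hat A^+\big(g(z_j)-g^\circ\big),$$
stopping if an iterate leaves $\mathcal X$. While the iterates remain in $B(x_1,2\rho)$, each step at least halves $|g(z_j)-g^\circ|$. Their total displacement is at most $2K\cdot2\kappa=2\rho$, so they do remain there.

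After $\lceil\log_2(\kappa/\lambda)\rceil$ steps, $|g(z_j)-g^\circ|\le\lambda$. This point is feasible, and its value is at most $f_1^+-\kappa+\lambda\le f_1^+-\kappa/2$.

The final assertion of the theorem follows by combining (a) and (b). ∎
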